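\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf Local limit theorems on the whole torus for heavy-tailed circulant random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment method for random band matrices leads to random walks on a $d$-dimensional discrete torus, with steps obtained by sampling a symmetric density $f$ at bandwidth $W$. Suppose that $f$ is comparable to $(|x|\vee1)^{-d-\alpha}$ and asymptotic to a multiple of it, where $\alpha>0$ is arbitrary. We prove local limit theorems in the subcritical, critical and supercritical regimes, with relative error $o(1)$ on the whole torus. The only growth condition is that the number of steps tends to infinity. This corrects and extends a theorem of Gu and Liu for $\alpha<2$.

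We also treat densities that are merely comparable to $(|x|\vee1)^{-d-\alpha}e^{-V(|x|\vee 1)}$, where $V$ is nondecreasing and $V(s)/s^\gamma$ is nonincreasing for some $\gamma<2/3$. Here the transition probability is approximated by a compound Poisson theta function. The relative error is uniform in the position, the bandwidth and the torus size, and its order is optimal for this class. The exponent $2/3$ is sharp.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider the discrete torus
\begin{equation}
\Lambda=\big((-L/2,L/2]\cap\Z\big)^d,\qquad N=L^d .
\end{equation}
For $x\in\Z^d$, let $[x]$ be the point of $\Lambda$ congruent to $x$ modulo $L$. We write $|x|$ for the Euclidean norm and $\|x\|=|[x]|$ for the periodic norm. The variances of the entries of a periodic random band matrix form a Markov kernel on $\Lambda$, and the powers of this kernel enter the moment expansion at the spectral edge \cite{So,LZ1,LZ2}. This led Gu and Liu \cite{GL} to the following model.

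\begin{definition}[Circulant random walk]\label{def:walk}
Let $f$ be a symmetric density on $\R^d$, let $L\ge3$ and let $1\le W\le L$. The circulant random walk with profile $f$ and bandwidth $W$ has independent steps with law
\begin{equation}
p_1(x)=\frac{f(x/W)}{\Omega_W}1_{\{x\neq0\}},\quad x\in\Lambda,\qquad \Omega_W=\sum_{0\ne y\in\Lambda}f(y/W).
\end{equation}
The law of the sum of $n$ steps modulo $L$ is denoted by $p_n$.
\end{definition}

For $f(x)\asymp(|x|\vee1)^{-d-\alpha}$ with $0<\alpha<2$, Theorem 1.3 of \cite{GL} states three local limits, according to the size of $n/(L/W)^\alpha$. It requires $W\to\infty$, together with $n\gg\log W$ or $n\gg\log L$. Our aim is to find $p_n(x)$ up to a factor $1+o(1)$ at every point of the torus, without these conditions and for a much wider range of tails.

On the infinite lattice much is known. Two-sided bounds for $\alpha<2$ are proved in \cite{MS}, and upper bounds uniform in $W$ in \cite{CS1,CS2}. For a fixed heavy-tailed step law, the approximation by a Gaussian term plus one big jump goes back to Nagaev \cite{Na}. Local versions in dimension one are given in \cite{Do} and, including tail index $2$, in \cite{BBY}. For local large deviations in higher dimensions see \cite{NZ,Be}. Compound Poisson approximation of symmetric convolution powers, with absolute error, is also classical; see \cite{AZ} and the recent paper \cite{CJ}. These results do not give relative asymptotics on a torus uniformly in $W$ and $L$.

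\medskip
{\bf Notation.} The positive constants $c,C$ depend only on $d$ and on the constants and exponents in the hypotheses on $f$. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\ll b$ for $a/b\to0$. The sign $\equiv$ means congruence modulo $L$, and $\Po_u(j)=e^{-u}u^j/j!$.

\subsection{Main results}

The limits are expressed through three kinds of theta functions.

\begin{definition}[Theta functions]\label{def:theta}
(i) For $0<\alpha<2$, let $f_\alpha(\cdot,t)$ be the density of the symmetric stable law with L\'evy measure $t|v|^{-d-\alpha}dv$. With $Q=[-\frac12,\frac12]^d$, the truncated stable theta function is
\begin{equation}\label{vartheta}
\vartheta_\alpha(z,\tau)=\sum_{k\in\Z^d}\exp\Big\{-\tau\int_Q\frac{1-\cos(2\pi k\cdot v)}{|v|^{d+\alpha}}\,dv\Big\}e^{2\pi ik\cdot z}.
\end{equation}

(ii) Let $g_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. Its periodization is a Jacobi theta function,
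\begin{equation}
G_\Gamma(x)=\sum_{l\in\Z^d}g_\Gamma(x+lL)=\frac1N\sum_{k\in\Z^d}e^{-2\pi^2k\cdot\Gamma k/L^2}e^{2\pi ik\cdot x/L}.
\end{equation}

(iii) With $\hat p_1(k)=\sum_{y\in\Lambda}p_1(y)e^{2\pi ik\cdot y/L}$, the compound Poisson theta function is
\begin{equation}\label{Theta}
\Theta_n(x)=\frac1N\sum_{k\in\Lambda}\big(e^{-n(1-\hat p_1(k))}-e^{-n}\big)e^{-2\pi ik\cdot x/L}=\sum_{m\ge1}\Po_n(m)p_m(x).
\end{equation}
\end{definition}

For a power-law profile, the space scale $R$ and the critical time $T$ are
\begin{equation}
(R,T)=\begin{cases}
\big(Wn^{1/\alpha},\ (L/W)^\alpha\big),&0<\alpha<2,\\
\big(W\sqrt{n\log n},\ (L/W)^2/\log(eL/W)\big),&\alpha=2,\\
\big(W\sqrt n,\ (L/W)^2\big),&\alpha>2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:power}
For the walk of Definition \ref{def:walk}, assume that for some $\alpha>0$ and $A>0$
\begin{gather}
f(x)\asymp(|x|\vee1)^{-d-\alpha},\label{comp}\\
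\lim_{|x|\to\infty}|x|^{d+\alpha}f(x)=A.\label{tail}
\end{gather}
Put $t=nAW^{d+\alpha}/\Omega_W$. For $\alpha\ge2$ put $\Gamma_n=n\sum_{y\in\Lambda}yy^{\top}p_1(y)$, where the sum is restricted to $|y|\le W\sqrt n$ if $\alpha=2$. Let $n\to\infty$, with $W$ and $L$ depending on $n$ in any way. Then the following hold uniformly in $x\in\Lambda$.
\begin{itemize}
\item[(I)] (Subcritical regime) If $n\ll T$, then
\begin{equation}
p_n(x)=(1+o(1))\times\begin{cases}f_\alpha(x,t),&\alpha<2,\\
G_{\Gamma_n}(x)+t(|x|\vee R)^{-d-\alpha},&\alpha\ge2.\end{cases}
\end{equation}
\item[(II)] (Critical regime) If $n\asymp T$, then
\begin{equation}
p_n(x)=(1+o(1))\times\begin{cases}N^{-1}\vartheta_\alpha(x/L,t/L^\alpha),&\alpha<2,\\
G_{\Gamma_n}(x),&\alpha\ge2.\end{cases}
\end{equation}
\item[(III)] (Supercritical regime) If $n\gg T$, then, even without \eqref{tail},
\begin{equation}
p_n(x)=\frac1N\big(1+O(e^{-cn/T})\big).
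\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{tail} is absent from \cite{GL}, but it cannot be dropped.

\begin{proposition}\label{prop:converse}
Assume \eqref{comp} with $0<\alpha<2$, and assume that $f(x+y)/f(x)\to1$ as $|x|\to\infty$, uniformly in $|y|\le1$. Suppose that for some choice of $t=t(n,W,L)$ we have $p_n(x)=(1+o(1))f_\alpha(x,t)$ uniformly in $x\in\Lambda$, whenever $W\to\infty$ and $\log W\ll n\ll(L/W)^\alpha$. Then \eqref{tail} holds for some $A>0$.
\end{proposition}

The second theorem needs neither tail asymptotics nor a domain of attraction. Its hypothesis is
\begin{equation}\label{H}
\begin{gathered}
f(x)\asymp\phi(|x|\vee1),\qquad \phi(s)=s^{-d-\alpha}e^{-V(s)},\qquad \alpha>0,\quad 0<\gamma<1,\\
V:[1,\infty)\to[1,\infty)\text{ is nondecreasing},\qquad V(s)/s^\gamma\text{ is nonincreasing}.
\end{gathered}
\end{equation}
Constants may also depend on $V(1)$. The case $V=1$ is \eqref{comp}. Other examples are regularly varying tails of index below $-d$, lognormal tails, and $f(x)\asymp e^{-|x|^{\gamma'}}$ with $0<\gamma'<\gamma$. We call $\phi$ doubling if $\phi(2s)\ge c\phi(s)$.

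\begin{theorem}\label{thm:general}
For the walk of Definition \ref{def:walk}, assume \eqref{H}.
\begin{itemize}
\item[(I)] If $\gamma<2/3$, then for all $n\ge1$, $W$ and $L$,
\begin{equation}\label{mainbound}
\Delta_n:=\max_{x\in\Lambda}\Big|\frac{p_n(x)}{\Theta_n(x)}-1\Big|\le Cn^{-\frac{2-3\gamma}{2-\gamma}}.
\end{equation}
If in addition $\phi$ is doubling, in particular under \eqref{comp} alone, then $\Delta_n\le C\log^2(2n)/n$.
\item[(II)] If $V(s)=s^\gamma$ with $0<\gamma<1$, then for all large $n$ and every $W$,
\begin{equation}
\liminf_{L\to\infty}\Delta_n\ge c\Big(1\wedge n^{-\frac{2-3\gamma}{2-\gamma}}\Big).
\end{equation}
If $f$ is proportional to $(|x|\vee1)^{-d-\alpha}$ and $\alpha$ is large enough, the same holds with right-hand side $c\log^2n/n$.
\end{itemize}
\end{theorem}

Thus both rates in (I) are attained within their classes, and the approximation fails for $V(s)=s^\gamma$ with $2/3\le\gamma<1$.

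\begin{remark}
(i) Three statements of \cite{GL} need correction.

First, the profile $f(x)\propto(2+\sin\log(|x|\vee1))(|x|\vee1)^{-d-\alpha}$ satisfies the hypotheses of \cite[Theorem 1.3]{GL}. By Proposition \ref{prop:converse}, part (I) of that theorem does not hold for it uniformly in $x$.

Second, the critical limit for $\alpha<2$ is not the periodized stable density, because Definition \ref{def:walk} discards the jumps that leave the fundamental cube. By the Riemann--Lebesgue lemma, the integral in \eqref{vartheta} equals $c|k|^\alpha-\int_{Q^c}|v|^{-d-\alpha}dv+o(1)$ as $|k|\to\infty$. It is therefore not proportional to $|k|^\alpha$.

Third, for $\alpha>3$ the profile has a third moment, yet the jump term in Theorem \ref{thm:power}(I) dominates once $|x|\gg W\sqrt{n\log n}$. So the range $|x|\ll n^{2/3}W$ in \cite[Theorem 1.5(I)]{GL} is too wide.

(ii) Earlier local limit theorems with large bandwidth concern special profiles. Sodin \cite{So} treated the cut-off profile in dimension one, and Liu and Zou \cite{LZ1,LZ2} treated periodized Gaussian and stable profiles. In \cite{LZ2}, more general profiles are compared with the stable one through time-averaged $\ell^1$ and $\ell^\infty$ distances, which are absolute errors. We do not know of an earlier form of Theorem \ref{thm:general}, even for a fixed walk on $\Z^d$. Light-tailed profiles, such as the cut-off and Gaussian ones, are not covered here.
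\end{remark}

We split the steps into short and long ones and apply Cram\'er's tilting to the short steps, as is customary for heavy tails \cite{Na,BBY}. High frequencies are controlled by Parseval's identity, as in the proof of \cite[Proposition 1.4]{GL}. For Theorem \ref{thm:general} we condition on all steps but the largest, a device known from \cite{AK}. The main new estimate is Lemma \ref{lem:D}. It implies that sufficiently rare events stay rare when the endpoint of the walk is prescribed, wherever that endpoint lies. Section \ref{sec2} proves Theorem \ref{thm:power} and Proposition \ref{prop:converse}, and Section \ref{sec3} proves Theorem \ref{thm:general}.

\section{Proofs of Theorem \ref{thm:power} and Proposition \ref{prop:converse}}\label{sec2}

\subsection{One-step transition probability}

In this subsection and the next we assume only \eqref{H}. Let $\mu$ be $p_1$ viewed as a law on $\Z^d$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and put $S_m=X_1+\dots+X_m$. We use the symmetry $\mu(y)=\mu(-y)$ only for $|y|<L/2$. With $\hat\mu(\xi)=\sum_y\mu(y)e^{i\xi\cdot y}$, Fourier inversion reads
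\begin{equation}\label{IFT}
p_n(x)=\frac1N\sum_{k\in\Lambda}\hat\mu(2\pi k/L)^ne^{-2\pi ik\cdot x/L}.
\end{equation}

Put $w(y)=W^{-d}\phi(1\vee|y|/W)$. Since $\Omega_W\asymp W^d$, we have $\mu\asymp w$ on $\Lambda\setminus\{0\}$. The function $V$ is continuous, and it is subadditive because $V(s)/s$ is nonincreasing. Hence
\begin{equation}\label{submult}
\phi(v+v')\ge c\phi(v)\phi(v'),\qquad v,v'\ge1.
\end{equation}
Restricting the first step to the points $y\ne0,x$ with $|y|_\infty\le W$ gives
\begin{equation}\label{p2}
p_2(x)\ge cw(x),\qquad x\in\Lambda.
\end{equation}

Let $r_0=2dW$ and $a=\alpha\wedge1$. For $r_0\le r\le L/4$ define
\[
\Gamma(r)=\sum_{|y|\le r}yy^\top\mu(y),\qquad \sigma^2(r)=\operatorname{tr}\Gamma(r),\qquad K(r)=\frac{\sigma^2(r)}{r^2},\qquad \epsilon(r)=\sum_{|y|>r}\mu(y),
\]
and, for $\xi\in[-\pi,\pi]^d$,
\[
\psi_r(\xi)=\begin{cases}K(r)(r|\xi|)^2,&|\xi|\le1/r,\\ K(r)(r|\xi|)^a,&1/r<|\xi|\le1/r_0,\\ 1,&|\xi|>1/r_0.\end{cases}
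\]

\begin{lemma}\label{lem:one}
Let $r_0\le r\le s\le L/4$. Then $\Gamma(r)\asymp\sigma^2(r)I$, $K(r_0)\asymp1$, $\epsilon(r)\le CK(r)$, and
\begin{equation}\label{scaling}
(r/s)^2K(r)\le K(s)\le C(r/s)^aK(r).
\end{equation}
If $\nu$ is a probability on $\Z^d$ with $\nu(y)\ge c\mu(y)$ for $|y|\le r$, then
\begin{equation}\label{charbound}
|\hat\nu(\xi)|\le e^{-c\psi_r(\xi)},\qquad \xi\in[-\pi,\pi]^d.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $\mu\asymp w$ and $w$ is radial. Let $w_r$ be the value of $w$ at radius $r$. Monotonicity gives $K(r)\ge cr^dw_r$, and $w(y)\le w_r(r/|y|)^{d+a}$ for $|y|\ge r$. Summing over $y$, we obtain $\epsilon(r)\le CK(r)$ and
\[
\sigma^2(r)\le\sigma^2(s)\le\sigma^2(r)+CK(r)r^as^{2-a},
\]
which is \eqref{scaling}.

Let $F_\pm(\xi)=\sum_{|y|\le r}(1\pm\cos\xi\cdot y)\mu(y)$. By symmetry,
\[
1-|\hat\nu(\xi)|^2=\sum_{y,y'}\big(1-\cos\xi\cdot(y-y')\big)\nu(y)\nu(y')\ge cF_+(\xi)F_-(\xi).
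\]
We have $(1+\cos u)+(1+\cos2u)\ge7/8$. Pairing $y$ with $2y$ for $0<|y|_\infty\le W$ therefore gives $F_+\ge c$.

It remains to show that $F_-\ge c\psi_r$. For $|\xi|\le1/r_0$, keep only the terms with $|y|\le r\wedge|\xi|^{-1}$. This gives $F_-\ge c|\xi|^2\sigma^2(r\wedge|\xi|^{-1})$, and \eqref{scaling} applies. For $|\xi|>1/r_0$, keep the terms with $|y|_\infty\le b:=\lfloor W\rfloor$. Then
\[
F_-(\xi)\ge c\Big(1-\prod_{j=1}^d\frac{\sin((2b+1)\xi_j/2)}{(2b+1)\sin(\xi_j/2)}\Big)\ge c.
\]
Indeed, some $|\xi_j|$ lies in $[c/b,\pi]$, where the modulus of the normalized Dirichlet kernel is bounded away from $1$.
\end{proof}

Set $T_*=1/K(L/4)$ if $L\ge4r_0$, and $T_*=1$ otherwise.

\begin{lemma}\label{lem:mix}
If $n\ge2T_*$, then $|Np_n(x)-1|+|N\Theta_n(x)-1|\le Ce^{-cn/T_*}$ for all $x\in\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{scaling}, $T_*\ge c(L/W)^a$. So for $n\ge T_*$ a factor $(L/W)^d$ can be absorbed into $e^{-cn}$.

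We first prove the bound for $p_n$ when $n\ge T_*$. If $L<4r_0$, then $p_1\le C/N$, and $p_2\ge c/N$ by \eqref{p2}. Doeblin's argument gives the bound. If $L\ge4r_0$, then $T_*>1$ and so $n\ge2$. Apply \eqref{charbound} with $r=L/4$ in \eqref{IFT}. Parseval's identity gives $\sum_k|\hat\mu(2\pi k/L)|^2\le C(L/W)^d$, and hence
\[
|Np_n(x)-1|\le\sum_{0\ne k\in\Z^d}e^{-c(n/T_*)|k|^a}+C(L/W)^de^{-cn}\le Ce^{-cn/T_*}.
\]
For $\Theta_n$, use this bound for the terms $m\ge n/2$ of \eqref{Theta}. The remaining terms have total Poisson weight at most $e^{-cn}$, and $Np_m\le C(L/W)^d$ for $m\ge1$.
\end{proof}

\subsection{Sums of short steps}

Fix $n\ge8$ and $r\in[r_0,L/4]$. Call a step short if its length is at most $r$, and long otherwise. Let $\nu$ and $\chi$ be the conditional laws of a short and of a long step, and let $\Sigma$ be the covariance of $\nu$. Write $\sigma=\sigma(r)$, $\epsilon=\epsilon(r)$ and
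\begin{equation}
\rho=\sigma\sqrt n,\qquad M=\frac{\rho^2}{r^2}=nK(r),\qquad \kappa=n\epsilon\le CM,\qquad b_k=\binom nk\epsilon^k(1-\epsilon)^{n-k}.
\end{equation}
Since $1-\epsilon\ge c$, we have $\Sigma\asymp\sigma^2I$. Convolutions in the next lemma are taken on $\Z^d$.

\begin{lemma}\label{lem:short}
There are constants $c_0,C_0>0$ such that the following hold for $M\ge1$, $n/2\le m\le n$ and $y\in\Z^d$.
\begin{itemize}
\item[(i)] $\nu^{*m}(y)\le C\rho^{-d}e^{-|y|/\rho}$.
\item[(ii)] If $M\ge C_0$ and $|y|\le c_0Mr$, then with $z=1+|y|/\rho$,
\[
\nu^{*m}(y)=g_{m\Sigma}(y)\exp\{O(M^{-1/2}+z^4/M)\}.
\]
\item[(iii)] Fix $B\ge1$. If $C_0\log n\le M\le\sqrt n$, $|y|\le c_0Mr$, $n/2\le u\le n$ and $|u-m|\le BM$, then
\[
\sum_{j\ge2}\Po_u(j)\nu^{*j}(y)=\nu^{*m}(y)\big(1+O_B(M^2/n)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cL(\zeta)=\sum_ve^{\zeta\cdot v}\nu(v)$. For real $\lambda$ with $|\lambda|\le1/r$, put $\nu_\lambda(v)=e^{\lambda\cdot v}\nu(v)/\cL(\lambda)$. Then $\nu_\lambda\asymp\nu$. So $\nu_\lambda$ satisfies \eqref{charbound}, it is bounded by $CW^{-d}$, and its covariance satisfies $\Sigma_\lambda\asymp\sigma^2I$. Moreover,
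\begin{equation}\label{tilt}
\nu^{*m}(y)=\cL(\lambda)^me^{-\lambda\cdot y}\nu_\lambda^{*m}(y),\qquad 1\le\cL(\lambda)\le e^{C\sigma^2|\lambda|^2}.
\end{equation}
All integrals below are over subsets of $[-\pi,\pi]^d$. From $1\le M\le Cn(W/r)^a$ we get $\rho/W\le Cn^C$, and clearly $M\le n$. Using Parseval's identity on $\{|\xi|>1/r_0\}$, we find for any fixed $c'>0$ that
\begin{equation}\label{outer}
\int_{|\xi|>1/r}|\hat\nu_\lambda|^2e^{-c'n\psi_r}\,d\xi\le Cr^{-d}e^{-cM}+CW^{-d}e^{-c'n}\le C\rho^{-d}e^{-cM}.
\end{equation}
On $\{|\xi|\le1/r\}$ we have $|\hat\nu_\lambda|^m\le e^{-c\rho^2|\xi|^2}$. Hence
\begin{equation}\label{L1}
\int|\hat\nu_\lambda|^m\,d\xi\le C\rho^{-d}.
\end{equation}
Taking $\lambda$ of length $1/\rho$ in the direction of $y$ in \eqref{tilt} proves (i).

For (ii), let $H=\log\cL$. Its gradient vanishes at $0$, and its Hessian is $\Sigma_\lambda$. If $c_0$ is small, the minimum of $mH(\lambda)-\lambda\cdot y$ over $|\lambda|\le1/r$ is therefore attained at an interior point, with $|\lambda|\le C|y|/\rho^2$. Fix this $\lambda$, so that $\nu_\lambda^{*m}$ has mean $y$. For $|\xi|\le c/r$, Taylor's formula gives
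\[
\hat\nu_\lambda(\xi)^me^{-i\xi\cdot y}=\exp\big\{-\tfrac m2\xi\cdot\Sigma_\lambda\xi+O(M^{-1/2}\rho^3|\xi|^3)\big\},
\]
and the error is at most half the quadratic term. The region $|\xi|>c/r$ contributes $O(\rho^{-d}e^{-cM})$ to the inversion integral. Thus
\begin{equation}\label{saddle}
\nu_\lambda^{*m}(y)=\det(2\pi m\Sigma_\lambda)^{-1/2}\big(1+O(M^{-1/2})\big)\asymp\rho^{-d}.
\end{equation}
Since $\nu$ is symmetric, on $|\lambda'|\le1/r$ we have
\[
\Sigma_{\lambda'}=\Sigma+O(\sigma^2r^2|\lambda'|^2),\qquad H(\lambda')=\tfrac12\lambda'\cdot\Sigma\lambda'+O(\sigma^2r^2|\lambda'|^4).
\]
Both $\lambda$ and $(m\Sigma)^{-1}y$ lie in this ball and are $O(z/\rho)$. Comparing the two minima gives
\[
mH(\lambda)-\lambda\cdot y=-\tfrac12y\cdot(m\Sigma)^{-1}y+O(z^4/M).
\]
Together with \eqref{tilt} and \eqref{saddle}, this proves (ii).

For (iii), keep the same $\lambda$ and put $v=v(\xi)=\cL(\lambda+i\xi)=\cL(\lambda)\hat\nu_\lambda(\xi)$. After multiplication by $(2\pi)^de^{\lambda\cdot y}$, the two quantities to be compared become
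\[
\int F(v)e^{-i\xi\cdot y}d\xi\quad\text{and}\quad\int v^me^{-i\xi\cdot y}d\xi,\qquad F(v)=e^{-u}(e^{uv}-1-uv).
\]
By \eqref{saddle}, the second integral is comparable to $\cL(\lambda)^m\rho^{-d}$.

For $|\xi|\le1/r$, symmetry gives $|v-1|\le C\sigma^2/r^2=CM/n$. Therefore
\begin{equation}\label{inner}
e^{u(v-1)}=v^m\exp\{(u-m)(v-1)+O(n|v-1|^2)\}=v^m\big(1+O_B(M^2/n)\big).
\end{equation}
By \eqref{L1}, this produces a relative error $O_B(M^2/n)$. The integral of $e^{-u}|1+uv|$ over the same region is at most $Cne^{-n/2}M^{d/2}\rho^{-d}$, which is smaller.

For $|\xi|>1/r$, \eqref{charbound} gives $|v|\le\cL(\lambda)-c\psi_r(\xi)$. Using \eqref{inner} at $\xi=0$, we get
\[
|F(v)|\le u^2|v|^2e^{u(|v|-1)}\le C_Bn^2\cL(\lambda)^m|\hat\nu_\lambda|^2e^{-cn\psi_r}.
\]
The same bound holds for $|v|^m$. By \eqref{outer}, this region produces a relative error $O_B(n^2e^{-cM})$, which is $O_B(1/n)$ when $C_0$ is large.
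\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Under \eqref{comp}, $K(r)$ is comparable to $(W/r)^\alpha$, $(W/r)^2\log(r/W)$ or $(W/r)^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Hence $T_*\asymp T$, and (III) follows from Lemma \ref{lem:mix}.

For (I) and (II) it suffices to argue along an arbitrary sequence $(n,W,L,x)$, passing to subsequences when convenient. In (I) we have $R\ll L$, and in (II) we have $R\asymp L$. We may assume that either $|x|=O(R)$ or $|x|\gg R$; the latter occurs only in (I). Note that $t\asymp nW^\alpha$ and that, for $y\in\Lambda$,
\begin{equation}\label{nmu}
n\mu(y)\le Ct|y|^{-d-\alpha},\qquad n\mu(y)=(1+o(1))t|y|^{-d-\alpha}\quad\text{as }|y|/W\to\infty.
\end{equation}

\emph{Step 1: $\alpha<2$ and $|x|=O(R)$.} Let $\bar R=t^{1/\alpha}\asymp R$, and assume that $L/\bar R\to\ell\in(0,\infty]$. By \eqref{nmu}, the image of $n\mu$ under $y\mapsto y/\bar R$ converges vaguely on $\R^d\setminus\{0\}$ to $|v|^{-d-\alpha}1_{\ell Q}(v)dv$, where $\infty Q=\R^d$. Its second moment on $\{|v|\le\delta\}$ is $O(\delta^{2-\alpha})$, it is symmetric there for small $\delta$, and its mass on $\{|v|>1/\delta\}$ is $O(\delta^\alpha)$. Consequently, locally uniformly in $\xi$,
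\[
\hat\mu(\xi/\bar R)^n\longrightarrow\exp\Big\{-\int_{\ell Q}\frac{1-\cos\xi\cdot v}{|v|^{d+\alpha}}\,dv\Big\}.
\]
By \eqref{charbound} with $r=\bar R\wedge(L/4)$, the modulus of the left-hand side is at most $Ce^{-c|\xi|^a}$ for $|\xi|\le\bar R/r_0$. By Parseval's identity, the other frequencies contribute at most $C(\bar R/W)^de^{-cn}=o(1)$ to $\bar R^dp_n(x)$ in \eqref{IFT}.

If $\ell=\infty$, then \eqref{IFT} is a Riemann sum, and $\bar R^dp_n(x)=f_\alpha(x/\bar R,1)+o(1)$. If $\ell<\infty$, dominated convergence gives $Np_n(x)=\vartheta_\alpha(x/L,t/L^\alpha)+o(1)$.

Both errors are relative errors. The density $f_\alpha(\cdot,1)$ is positive and continuous. The function $\vartheta_\alpha(\cdot,\tau)$ is the continuous density of an infinitely divisible law on $\R^d/\Z^d$ whose L\'evy measure dominates $c\tau$ times Haar measure. Hence $\vartheta_\alpha(\cdot,\tau)\ge1-e^{-c\tau}$.

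\emph{Step 2: decomposition by the number of long steps.} In the remaining cases, either $\alpha\ge2$ or $R\ll L$. Put
\[
\eta=n(W/R)^\alpha,\qquad \omega(x)=R^\alpha(|x|\vee R)^{-d-\alpha},\qquad r=c_1\eta^{1/(4\alpha)}R.
\]
Thus $\eta$ equals $1$, $1/\log n$ or $n^{1-\alpha/2}$ in the three ranges of $\alpha$, and $t(|x|\vee R)^{-d-\alpha}\asymp\eta\omega(x)$. We have $W\ll r\ll L$ and
\[
\rho\asymp R,\qquad M\asymp\eta^{-1/(2\alpha)},\qquad\kappa\asymp\eta^{3/4}.
\]
The constant $c_1$ is chosen so small that $M\ge1$. Now
\begin{equation}\label{decomp}
p_n(x)=\sum_{k=0}^nb_kh_k(x),\qquad h_k(x)=\PP(Y_0+\dots+Y_k\equiv x),\qquad b_k\le\frac{\kappa^k}{k!}.
\end{equation}
Here the $Y_i$ are independent, $Y_0$ has law $\nu^{*(n-k)}$, and the others have law $\chi$.

For $k\le n/2$, Lemma \ref{lem:short}(i) and $R=O(L)$ give
\begin{equation}\label{Ybounds}
\PP(Y_0\equiv y)\le CR^{-d}e^{-c\|y\|/R},\qquad\text{while}\qquad\chi(y)\le CR^\alpha|y|^{-d-\alpha}.
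\end{equation}
In particular $h_k\le CR^{-d}$. If the sum is congruent to $x$, then some summand has periodic norm at least $|x|/(k+1)$. Conditioning on the other summands, we obtain
\begin{equation}\label{hk}
h_k(x)\le C(k+1)^{d+\alpha+1}\omega(x),\qquad k\le n/2.
\end{equation}
The same argument, applied to the $n$ individual steps, bounds the sum of the terms $k>n/2$ in \eqref{decomp} by
\[
n\max_{|y|\ge|x|/n}\mu(y)\;\PP\big(\mathrm{Bin}(n-1,\epsilon)>n/2-1\big)\le Cn^Ce^{-cn}\omega(x)=o(\eta\omega(x)).
\]

\emph{Step 3: $\alpha<2$ and $|x|\gg R$.} Fix $k$. Let $q_i$ be the law of $Y_i$ modulo $L$, and let $Z_i=\sum_{j\ne i}Y_j$. Let $A_i$ be the event that, after $Y_i$ is replaced by $x-Z_i$, the index $i$ is the first one with maximal periodic norm. Then
\begin{equation}\label{largest}
h_k(x)=\sum_{i=0}^k\E\big[q_i(x-Z_i);A_i\big].
\end{equation}
On $A_i$ we have $\|x-Z_i\|\ge|x|/(k+1)$. By \eqref{Ybounds}, the integrand is therefore $O_k(\omega(x))$, and it is $o(\omega(x))$ for $i=0$. The variables $Y_j/R$ are tight. So $\PP(A_i)\to1$, and $\|x-Z_i\|/|x|\to1$ in probability. Bounded convergence and \eqref{nmu} give $h_k(x)=k\chi(x)+o(\omega(x))$. By \eqref{hk} we may sum over $k$, and
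\[
p_n(x)=\kappa\chi(x)+o(\omega(x))=(1+o(1))t|x|^{-d-\alpha}.
\]
We also have $f_\alpha(x,t)=(1+o(1))t|x|^{-d-\alpha}$ as $|x|/t^{1/\alpha}\to\infty$, by \cite[Theorem 2.1]{BG}. This completes the case $\alpha<2$.

\emph{Step 4: $\alpha\ge2$.} Now $\eta\to0$. Write $g=g_{\Gamma_n}$ and $G=G_{\Gamma_n}$. The norm of $n\Gamma(r)-\Gamma_n$ is at most $CnW^\alpha r^{2-\alpha}\le C\eta^{3/4}R^2$ if $\alpha>2$. It is at most $CnW^2\log\log n=C\eta\log(1/\eta)R^2$ if $\alpha=2$. Hence $m\Sigma=\Gamma_n+O(\eta^cR^2)$ for $m\in\{n-1,n\}$, and $\Gamma_n\asymp R^2I$.

Apply Lemma \ref{lem:short}(ii) when $|y|\le R\log^2(1/\eta)$, and Lemma \ref{lem:short}(i) otherwise. For these two values of $m$, uniformly in $y\in\Z^d$,
\begin{equation}\label{gauss}
\nu^{*m}(y)=(1+o(1))g(y)+O\big(\eta^2R^{-d}e^{-c|y|/R}\big).
\end{equation}
We periodize this for $k=0$ and use \eqref{hk} for $k\ge2$. Since $b_0\to1$ and $\kappa^2\ll\eta$,
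\begin{equation}\label{twoterms}
p_n(x)=(1+o(1))G(x)+b_1h_1(x)+o(\eta\omega(x)).
\end{equation}
If $|x|=O(R)$, then $G(x)\ge cR^{-d}$, whereas $b_1h_1(x)$ and $\eta\omega(x)$ are $o(R^{-d})$. This proves (II), and it proves (I) for such $x$.

Suppose that $|x|\gg R$. We have
\begin{equation}\label{onejump}
b_1h_1(x)=(1+o(1))\sum_{y\in\Lambda,\,|y|>r}n\mu(y)\PP(Y_0\equiv x-y).
\end{equation}
Let $q(v)=\frac12v\cdot\Gamma_n^{-1}v\asymp|v|^2/R^2$. Fix $\delta\in(0,1/2)$ such that $q(v-y)\ge\frac34q(v)$ whenever $|y|\le\delta|v|$. By \eqref{nmu} and bounded convergence, the terms of \eqref{onejump} with $|y|\ge\delta|x|$ add up to
\[
\E\big[n\mu([x-Y_0]);\ \|x-Y_0\|\ge\delta|x|\big]=(1+o(1))t|x|^{-d-\alpha}.
\]
Since $|x+lL|\ge|x|$ for every $l\in\Z^d$, \eqref{gauss} bounds the sum of the other terms by
\[
C\eta^{3/4}\Big(R^{-d}\sum_le^{-\frac34q(x+lL)}+\eta^2\omega(x)\Big).
\]
Separating the cases $e^{-q}\ge\eta^2$ and $e^{-q}<\eta^2$, we see that
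\[
\eta^{3/4}e^{-3q/4}\le\eta^{1/4}e^{-q}+\eta^{7/4}e^{-q/4}.
\]
So these terms contribute $O(\eta^{1/4}G(x)+\eta^{7/4}\omega(x))$. Substituting in \eqref{twoterms} proves (I).
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

If $n$ and $W$ are fixed and $L\to\infty$, then $\mu$ converges in total variation to the law $\mu_\infty\propto f(\cdot/W)$ on $\Z^d\setminus\{0\}$. Hence $p_n(x)\to\mu_\infty^{*n}(x)$ for every $x\in\Z^d$.

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Fix $\delta\in(0,1)$. There is an integer $n=W\ge2$ such that $|p_n/f_\alpha(\cdot,t)-1|\le\delta$ on $\Lambda$ for all large $L$. Otherwise a diagonal sequence would contradict the hypothesis. Taking $x=0$ shows that $t$ stays in a compact subset of $(0,\infty)$ as $L\to\infty$. For a limit point $t_\infty$ we obtain
\[
\big|\mu_\infty^{*n}(x)/f_\alpha(x,t_\infty)-1\big|\le\delta,\qquad x\in\Z^d.
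\]
For each fixed $y$ we have $\mu_\infty(x-y)/\mu_\infty(x)\to1$ as $|x|\to\infty$. Apply \eqref{largest} on $\Z^d$ to $n$ summands with law $\mu_\infty$. By \eqref{comp} and bounded convergence, $\mu_\infty^{*n}(x)/\mu_\infty(x)\to n$.

In view of the tail asymptotics of $f_\alpha$, the ratio of the upper and lower limits of $|x|^{d+\alpha}f(x)$ along $W^{-1}\Z^d$ is at most $(1+\delta)/(1-\delta)$. By the assumption on $f(x+y)/f(x)$, the same holds along $\R^d$. Now let $\delta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec3}

Assume \eqref{H} with $\gamma<2/3$ until the proof of (II). Put $J_m=m^{\gamma/(2-\gamma)}$ in general, and $J_m=\log(2m)$ in the doubling case. Part (I) then says that $\Delta_n\le CJ_n^2/n$. For the first $m$ steps define
\begin{equation}
X^*=1\vee\max_{i\le m}\frac{|X_i|}W,\qquad s=\frac{\|S_m\|}W,\qquad D_m=\sup_{v\ge X^*}\frac{\phi(v)}{\phi(v+s)},
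\end{equation}
and set $D_0=1$. The variable $D_m$ bounds the factor by which these steps can help one further, larger step to reach a given point.

\begin{lemma}\label{lem:D}
For every $m\ge1$ we have $\E D_m^{3/2}\le e^{CJ_m}$.
\end{lemma}

\begin{proof}
Since $s\le mX^*$, in the doubling case $D_m\le C(m+1)^C$. In general,
\[
\log D_m\le(d+\alpha)\log(m+1)+U,\qquad U=\sup_{v\ge X^*}\big(V(v+s)-V(v)\big).
\]
Let $J=J_m\vee V(1)$. If $V(1\vee\frac L{2W})\le J$, then subadditivity gives $U\le V(1\vee s)\le CJ$, and we are done. So assume that $V(1\vee\frac L{2W})>J$.

Choose $v_1$ with $V(v_1)=J$, and put $v_*=X^*\vee v_1$ and $\lambda=V(v_*)/v_*$. For $v\ge v_*$,
\[
V(v+s)\le V(v)(1+s/v)^\gamma\le V(v)+\gamma\lambda s.
\]
For $X^*\le v<v_*$ we have $v_*=v_1$, and so $V(v+s)\le V(v_1+s)\le J+\gamma\lambda s$. Thus $U\le J+\gamma\lambda s$. It suffices to prove that $\E e^{\beta\lambda s}\le e^{CJ}$, where $\beta=3\gamma/2<1$.

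The slope $\lambda$ depends on all the steps, but its effect on one step can be bounded in terms of that step alone. Let $V_i=V(1\vee|X_i|/W)$. Then $V(v_*)\ge V_i\vee J$, and \eqref{H} gives $|X_i|/(Wv_*)\le(V_i/V(v_*))^{1/\gamma}$. Hence
\begin{equation}\label{ui}
\frac{\lambda|X_i|}W\le V_i\Big(\frac{V_i}{V(v_*)}\Big)^{1/\gamma-1}\le u_i:=V_i\Big(1\wedge\frac{V_i}J\Big)^{1/\gamma-1}.
\end{equation}
If $u_i\le1$, then $V_i\le J$, and therefore $|X_i|<L/2$.

Condition on the steps with $u_i>1$, and on the other steps up to sign. This fixes $\lambda$, and the signs are independent and uniform. For the sum of the signed steps use $e^{|y|}\le\sum_{j,\pm}e^{\pm\sqrt d\,y_j}$ and $\cosh u\le e^{u^2/2}$. For the remaining steps use the triangle inequality. By \eqref{ui},
\[
\E e^{\beta\lambda s}\le2d\,\E\prod_{i=1}^m\exp\Big\{\frac d2u_i^21_{\{u_i\le1\}}+\beta u_i1_{\{u_i>1\}}\Big\}.
\]
The factors are now independent. By \eqref{H} we have $\E e^{V_1}\le C$. Since $\beta<1$, each factor has mean at most
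\[
1+C\E\big[u_1^2e^{\beta V_1}\big]\le1+CJ^{2-2/\gamma}\E\big[V_1^{2/\gamma}e^{\beta V_1}\big]\le1+CJ^{2-2/\gamma}.
\]
Finally, $mJ^{2-2/\gamma}\le J$ because $J\ge m^{\gamma/(2-\gamma)}$.
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $x\in\Lambda$. For $n\ge3$,
\begin{equation}\label{lower}
p_n(x)\ge e^{-CJ_n}w(x).
\end{equation}
Let $m\ge1$, and let $E$ be an event determined by $X_1,\dots,X_m$ and invariant under their permutations. If $E\subset E'$, where $E'$ is determined by $X_1,\dots,X_{m-1}$, then
\begin{equation}\label{bridge}
\PP(S_m\equiv x,\,E)\le e^{CJ_m}\PP(E')^{1/3}w(x).
\end{equation}
\end{lemma}

\begin{proof}
Form $X^*$ and $s$ from the first $n-2$ steps. By \eqref{p2} and \eqref{submult},
\[
p_n(x)\ge c\,\E w([x-S_{n-2}])\ge cw(x)\,\E\phi(X^*+s)\ge cw(x)\,\E\big[\phi(X^*)/D_{n-2}\big].
\]
Both $\E(X^*)^{\alpha/2}$ and $\E e^{V(X^*)}$ are at most $Cn$, so $\E\log\phi(X^*)\ge-C\log n$. Lemma \ref{lem:D} gives $\E\log D_{n-2}\le CJ_n$. Now \eqref{lower} follows from Jensen's inequality.

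For \eqref{bridge}, at the cost of a factor $m$ we may assume that $X_m$ is a longest step. Conditioning on the other steps gives
\[
\PP(S_m\equiv x,\,E)\le m\,\E\Big[\mu([x-S_{m-1}]);\ E',\ \|x-S_{m-1}\|\ge\max_{i<m}|X_i|\Big].
\]
Form $X^*$ and $s$ from the first $m-1$ steps. On the last event, $v=1\vee\|x-S_{m-1}\|/W$ satisfies $v\ge X^*$ and $v+s\ge1\vee|x|/W$. Hence the integrand is at most $CD_{m-1}w(x)$. H\"older's inequality and Lemma \ref{lem:D} finish the proof.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:general}]
(I) Write $J=J_n$, so that $c\log n\le J\ll\sqrt n$. Since $p_n\le\Theta_n/\Po_n(n)$, we may assume that $n$ is large. Let $B_0$ be a large constant, to be fixed below.

If $n\ge B_0JT_*$, Lemma \ref{lem:mix} gives $\Delta_n\le C/n$. Otherwise $L\ge4r_0$ and $nK(L/4)<B_0J\le nK(r_0)$. Let $r$ be the largest number of the form $2^ir_0\le L/4$, $i\geq 0$, with $nK(r)\ge B_0J$. By \eqref{scaling},
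\[
B_0J\le M\le4B_0J.
\]
In particular, $C_0\log n\le M\le\sqrt n$. Fix $B\ge1$, independently of $B_0$, such that $\kappa\le BM/20$.

Call a path good if it has at most $BM$ long steps and at least two short steps, and if the sum $Y\in\Z^d$ of its short steps satisfies $|Y|\le c_0Mr$. The contribution of the good paths to $p_n(x)$ is
\begin{equation}\label{good}
\sum_{k\le BM}\ \sum_{|y|\le c_0Mr}b_k\,\nu^{*(n-k)}(y)\sum_{y'\equiv x-y}\chi^{*k}(y').
\end{equation}
When the number of steps is Poisson with mean $n$, the numbers of long and short steps are independent Poisson variables with means $\kappa$ and $n-\kappa$. So the contribution of the good paths to $\Theta_n(x)$ is obtained from \eqref{good} by replacing
\[
b_k\ \text{ with }\ \Po_\kappa(k),\qquad\nu^{*(n-k)}\ \text{ with }\ \sum_{j\ge2}\Po_{n-\kappa}(j)\nu^{*j}.
\]
For $k\le BM$,
\[
\frac{b_k}{\Po_\kappa(k)}=e^\kappa\Big(1-\frac\kappa n\Big)^{n-k}\prod_{i<k}\Big(1-\frac in\Big)=1+O(M^2/n).
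\]
By Lemma \ref{lem:short}(iii), the two contributions therefore agree term by term, up to a factor $1+O(M^2/n)$.

Next let $n/2\le m\le2n$, and let $E$ be the event that a path of $m$ steps is not good. On $E$, either more than $BM-1$ of the first $m-1$ steps are long, or the short ones among them have a sum of length greater than $(c_0M-1)r$. Call this event $E'$. The expected number of long steps is at most $2\kappa$. The vectors $X_i1_{\{|X_i|\le r\}}$ are centered, are bounded by $r$, and have total variance at most $2Mr^2$. The Chernoff and Bernstein inequalities give $\PP(E')\le Ce^{-cM}$. By \eqref{bridge},
\[
\PP(S_m\equiv x,\,E)\le e^{CJ-cM}w(x).
\]
For the other $m\ge1$, \eqref{bridge} gives $p_m(x)\le e^{CJ_m}w(x)$. As $J_m\le C\sqrt m$, these values of $m$ contribute at most $Ce^{-cn}w(x)$ to \eqref{Theta}.

Combining these bounds with \eqref{lower}, we get
\[
|p_n(x)-\Theta_n(x)|\le\Big(\frac{CM^2}n+e^{CJ-cM}\Big)p_n(x),
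\]
where $c$ and $C$ do not depend on $B_0$. Choose $B_0$ so large that $e^{CJ-cM}\le1/n$. This proves (I).

(II) Fix $n$ and $W$, and let $\Delta=\liminf_{L\to\infty}\Delta_n$. In the rest of the proof, $p_n$ and $\Theta_n$ denote the pointwise limits on $\Z^d$ as $L\to\infty$, and the steps have law $\mu_\infty$. Then
\begin{equation}\label{limitineq}
p_n\ge(1-\Delta)\Theta_n\quad\text{on }\Z^d.
\end{equation}
We test this inequality against a truncated exponential.

Suppose first that $V(s)=s^\gamma$. Let $J=n^{\gamma/(2-\gamma)}$, $v=J^{1/\gamma}$ and $\lambda=\delta J/v$, where $0<\delta\le1/4$. Then $n\lambda^2=\delta^2J$. Let $Z$ be the first coordinate of $W^{-1}X_11_{\{|X_1|\le vW\}}$. It is symmetric, and $2\lambda|Z|\le\frac12(|X_1|/W)^\gamma$. Hence, for large $n$,
\begin{equation}\label{mgf}
\E e^{\lambda Z}=1+u\quad\text{with }u\asymp\lambda^2,\qquad\E e^{2\lambda Z}\le1+C_1\lambda^2,
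\end{equation}
where $C_1$ does not depend on $\delta$. Define
\[
F(x)=e^{\lambda x_1/W}1_{\{x_1/W\le(C_1+1)n\lambda\}},
\]
and fix $\delta$ so small that $F\le e^{J/2}$.

The next two estimates hold both for $n$ steps and for a Poisson number of steps with mean $n$. Replacing the steps longer than $vW$ by $0$ changes the mean of $F$ by at most $Cne^{-J}e^{J/2}$. After this, removing the indicator from $F$ changes the mean by at most
\[
e^{-(C_1+1)n\lambda^2}e^{C_1n\lambda^2}=e^{-n\lambda^2}.
\]
The term $m=0$ omitted from \eqref{Theta} contributes $e^{-n}$. Therefore
\begin{equation}\label{test}
\sum_xF(x)p_n(x)=(1+u)^n+O(e^{-cJ}),\qquad\sum_xF(x)\Theta_n(x)=e^{nu}+O(e^{-cJ}).
\end{equation}
Since $u\to0$, we have $(1+u)^n\le e^{nu-nu^2/4}$. Also $nu^2\asymp J^2/n$. Now \eqref{limitineq} gives $\Delta\ge1-e^{-cJ^2/n}-Ce^{-cJ}$, which is the first claim.

For $f\propto(|x|\vee1)^{-d-\alpha}$, take $v=1/\lambda=\sqrt{n/\log n}$ instead. Then $\lambda|Z|\le1$, so \eqref{mgf} holds with $C_1$ independent of $\alpha\ge3$. The two errors above are now $O(n^{C_1+2}v^{-\alpha})$ and $1/n$. For large $\alpha$, \eqref{test} thus holds with errors $O(1/n)$, while $nu^2\asymp\log^2n/n$. This proves the second claim.
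\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} T. V. Arak and A. Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. Proc. Steklov Inst. Math. 174 (1988).

\bibitem{AK} S. Asmussen and D. P. Kroese. Improved algorithms for rare event simulation with heavy tails. Adv. Appl. Probab. 38 (2006), 545--558.

\bibitem{Be} Q. Berger. Strong renewal theorems and local large deviations for multivariate random walks and renewals. arXiv:1807.03575.

\bibitem{BBY} Q. Berger, M. Birkner and L. Yuan. Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505.

\bibitem{BG} R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. Trans. Amer. Math. Soc. 95 (1960), 263--273.

\bibitem{CJ} V. \v{C}ekanavi\v{c}ius and S. Jokubauskien\.e. Multidimensional compound Poisson approximations for symmetric distributions. arXiv:2601.16554.

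\bibitem{CS1} L.-C. Chen and A. Sakai. Critical two-point functions for long-range statistical-mechanical models in high dimensions. Ann. Probab. 43 (2015), 639--681.

\bibitem{CS2} L.-C. Chen and A. Sakai. Critical two-point function for long-range models with power-law couplings: the marginal case for $d\ge d_c$. arXiv:1808.06789.

\bibitem{Do} R. A. Doney. A local limit theorem for moderate deviations. Bull. London Math. Soc. 33 (2001), 100--108.

\bibitem{GL} Y. Gu and D.-Z. Liu. Local limit theorems for random walks on a large discrete torus. arXiv:2411.03634.

\bibitem{LZ1} D.-Z. Liu and G. Zou. Edge statistics for random band matrices. arXiv:2401.00492.

\bibitem{LZ2} D.-Z. Liu and G. Zou. Edge universality for inhomogeneous random matrices II: Markov chain comparison and critical statistics. arXiv:2604.20215.

\bibitem{MS} M. Murugan and L. Saloff-Coste. Transition probability estimates for long range random walks. arXiv:1411.2706.

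\bibitem{Na} A. V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I, II. Theory Probab. Appl. 14 (1969).

\bibitem{NZ} A. V. Nagaev and A. Yu. Zaigraev. Multidimensional limit theorems allowing large deviations for densities of regular variation. J. Multivariate Anal. 67 (1998), 385--397.

\bibitem{So} S. Sodin. The spectral edge of some random band matrices. Ann. of Math. 172 (2010), 2223--2251.

\end{thebibliography}

\end{document}
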